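# Monotone Learning with No Swap Regret in Quasi-Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm is monotone if raising a past reward of an action never lowers the probability of playing that action. The known guarantee for monotone algorithms, due to Collina, Gupta and Roth, 2024, needs a number of rounds exponential in $1/\epsilon$ to reach average swap regret $\epsilon$. This note shows that the exponential dependence is unnecessary. For any fixed number of actions, we give a monotone algorithm that needs only $\exp(O(\log^3(1/\epsilon)\log\log(1/\epsilon)))$ rounds. The same holds with bandit feedback.

## 1 Setup

We work in the experts setting with $K\ge2$ actions. At each time $t$ we choose a distribution $p_t$ over the actions and then observe a reward vector $x_t\in[0,1]^K$. The *swap regret* is
$$\mathrm{Swap}(T)=\sum_{i=1}^K\max_j\sum_{t=1}^T p_{t,i}\,(x_{t,j}-x_{t,i}).$$
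An algorithm is *monotone* if $p_{t,i}$ is nondecreasing in $x_{t',i}$ for every $i$ and $t'<t$.

Throughout, $m=K-1$, $\epsilon\in(0,\frac12]$ and $\ell=\ln(3/\epsilon)$, and a *constant* may depend on $K$ only. We write $y^+,y^-$ for positive and negative parts, and $u_A$ for the restriction of a vector to the coordinates in $A$. Vectors are compared and divided coordinatewise.

Monotonicity matters when the actions are strategic agents, as in truthful bandit auctions [1]. There, near-optimal *external* regret is compatible with monotonicity in the bids [2]. For repeated contracting under limited liability, Collina, Gupta and Roth [3] use monotonicity together with no *swap* regret. They show that the Blum–Mansour algorithm [4] is not monotone, and that the multi-scale algorithms of Dagan et al. [5] and Peng and Rubinstein [6] are. The latter guarantee $\mathrm{Swap}(T)\le\epsilon T$ after $(\log K/\epsilon^2)^{O(1/\epsilon)}$ rounds. For fixed $K$ this is regret $O(T\log\log T/\log T)$, which is, to our knowledge, the best monotone bound for every $K\geq3$.

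Our algorithm lets each action ask for probability mass separately. A *claim* of length $L$ reads inputs $d_1,\dots,d_L\in[-2,2]^m$ and outputs numbers $a_t\in[0,1]$, where $a_t$ is a nondecreasing function of $d_1,\dots,d_{t-1}$. It is *safe* if, on every input,
$$\sum_{t=1}^L a_t\,d_{t,j}\ge-4\epsilon L\qquad\text{for all } j.$$
The *lead* of action $i$ at a reward vector $x$ is $(x_i-x_j+\epsilon)_{j\ne i}$, with its coordinates numbered $1,\dots,m$. Let $a^i_t$ be the output of the claim on the leads of action $i$. The claim has *coverage* $c$ if $\sum_i\sum_t a_t^i\ge cL$ for every reward sequence.

---

**Algorithm 1** CASCADE($r$), for $L^r$ rounds, given a claim of length $L$

If $r=0$, play the uniform distribution. Otherwise split time into $L$ equal segments.

**for** segments $h=1,\dots,L$

1. For each action $i$, compute $a_h^i$ from its leads at the average rewards of segments $1,\dots,h-1$.
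2. Run a fresh copy of CASCADE($r-1$) on segment $h$. When it proposes $p'_t$, play
$$p_{t,i}=\frac{a^i_h}{K}+\Big(1-\sum_j\frac{a^j_h}{K}\Big)p'_{t,i}.$$

**end for**

---

The nested segments are as in [5, 6]. Those algorithms give every time scale the same mass. Here each scale takes a constant fraction of the remaining mass on average, so only logarithmically many scales are needed.

**Theorem 1.** *For every $K\ge2$ there is a constant $C_K$ such that, whenever $T\ge\exp(C_K\ell^3\ln\ell)$, some deterministic monotone algorithm satisfies $\mathrm{Swap}(T)\le\epsilon T$ on every reward sequence.*

**Note:** For large $T$ this gives
$$\mathrm{Swap}(T)\le T\exp\Big(-c_K\big(\log T/\log\log T\big)^{1/3}\Big)$$
with $c_K>0$, which is $o(T/\log^k T)$ for every $k$. The improvement is for fixed $K$, since $C_K$ grows very quickly. We make no claim about running time, and we do not determine whether $T^{1-\Omega(1)}$ is attainable.

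**Proof.** We construct a safe claim with constant coverage $c\in(0,1]$ and $\ln L=O(\ell^2\ln\ell)$. Step 1 shows that this suffices. Steps 2–6 give the construction.

**Step 1: from a claim to the theorem.** Monotonicity follows by induction on $r$. Raise $x_{t',i}$, and let $t>t'$ lie in segment $h$. If $t'$ is in the same segment, all $a_h^j$ are unchanged and $p'_{t,i}$ does not decrease. Otherwise $p'_t$ is unchanged, $a_h^i$ does not decrease, and $a_h^j$ does not increase for $j\neq i$. In the latter case, use
$$p_{t,i}=(1-p'_{t,i})\frac{a_h^i}{K}+p'_{t,i}\Big(1-\sum_{j\ne i}\frac{a_h^j}{K}\Big).$$

Let $\rho_r\ge0$ be the supremum of $L^{-r}\sum_tp_{t,i}(x_{t,j}-x_{t,i})$ over $i,j$ and reward sequences. Safety and coverage give
$$\rho_r\le\frac{5\epsilon}{K}+\Big(1-\frac cK\Big)\rho_{r-1},\qquad \rho_0\le1.$$
For $r=\lceil K\ell/c\rceil$ we get $\rho_r\le6\epsilon/c$. If $T\ge L^r/\epsilon$, restarting every $L^r$ rounds gives $\mathrm{Swap}(T)\le(6K/c+1)\epsilon T$. Since $\ln(L^r/\epsilon)=O(\ell^3\ln\ell)$, rescaling $\epsilon$ by a constant proves the theorem.

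**Step 2: constants and tilts.** For $0<\alpha\le1/(6K)$, define
$$\sigma=\frac{\alpha}{60m},\qquad\Lambda=2+\frac1\sigma,\qquad\gamma=\frac\alpha3,\qquad\theta=\frac{\gamma}{34m\Lambda},$$
$$\tau_m=\frac{\theta}{48\cdot2^m},\qquad\tau_{q-1}=\frac{\gamma\tau_q}{8\cdot2^m}\quad(2\le q\le m),\qquad\delta=\frac{\gamma\tau_1}{16m}.$$
Then $\delta\le\theta\le1/100$.

For nonempty $A\subseteq[m]$, let $\Phi_A(\alpha)$ be the set of nondecreasing functions $\phi:\mathbb R^A\to[0,1]$ that are invariant under positive scaling, vanish at $0$, and satisfy
$$|\phi(u')-\phi(u)|\,\|u\|_1\le\Lambda\|u'-u\|_1.\tag{1}$$
We call these functions *tilts*. The set $\Phi_A(\alpha)$ is convex. It is compact in the supremum norm, by Arzelà–Ascoli on the unit sphere. Fix a finite $\sigma$-net in it.

For every probability vector $\lambda$ on $A$, there is a tilt $\phi_\lambda$ with
$$\phi_\lambda(u)\,(\lambda\cdot u)\ge(\lambda\cdot u)^+-2\sigma\|u\|_1\qquad\text{for all }u.\tag{2}$$
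To see this, put $h(u)=\sum_k(\lambda_k+\sigma)u_k$. Let $\phi_\lambda(u)$ be $h(u)/(\sigma\|u\|_1)$ clipped to $[0,1]$, with $\phi_\lambda(0)=0$.

- For $0\le\xi<1$, we have $\phi_\lambda(u)>\xi$ exactly when $h(u)-\xi\sigma\|u\|_1>0$. The left side of the last inequality is nondecreasing in $u$, so $\phi_\lambda$ is nondecreasing.
- The function $\phi_\lambda(u)\|u\|_1$ is the median of $0$, $h(u)/\sigma$ and $\|u\|_1$. It is therefore $(1+1/\sigma)$-Lipschitz, which implies (1).
- For $u\ne0$, $\phi_\lambda$ equals $1$ if $\lambda\cdot u\ge2\sigma\|u\|_1$ and equals $0$ if $\lambda\cdot u\le-\sigma\|u\|_1$. This implies (2).

Finally, set
$$\alpha_1=\frac1{6K},\qquad\alpha_{g+1}=\frac{\delta(\alpha_g)}{4K},\qquad\zeta=\frac1{20}\min_{g\le K^2}\delta(\alpha_g).$$
A *type* consists of an index $g\le K^2$ and, for each nonempty $A$, a tilt $\phi_A$ from the net of $\Phi_A(\alpha_g)$. It uses the constants belonging to $\alpha=\alpha_g$. The number of types is a constant.

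**Step 3: a safe claim for each type.** Fix a type and an even $M\ge2/\epsilon$. A *block* $B$ consists of $M$ consecutive inputs, grouped into consecutive pairs $(y,z)$. Write $\langle\cdot\rangle_B$ for the average over these pairs, and set
$$P_j(B)=\epsilon+\tfrac12\langle y_j^++z_j^+\rangle_B,\qquad N_j(B)=\epsilon+\tfrac12\langle y_j^-+z_j^-\rangle_B,\qquad D_j=P_j+N_j.$$
Thus $P_j-N_j$ is the mean of coordinate $j$. Raising the inputs can only raise $P_j$ and lower $N_j$.

An *epoch* $E$ consists of $2m$ blocks $B'_1,B_1,\dots,B'_m,B_m$. Coordinate $k$ is *abundant at stage $q$* if $P_k\ge(1+\theta)N_k$ on $B'_q$ or on $B_q$. Define $\mathcal F_1=\{[m]\}$ and, for $q<m$,
$$\mathcal F_{q+1}=\{A\setminus\{k\}:\ A\in\mathcal F_q,\ k\in A\text{ is abundant at stage }q\}.$$
The *epoch rule* outputs $\frac12$ in every round. In the second round of each pair $(y,z)$ of $B_q$, it adds
$$\tau_q\sum_{A\in\mathcal F_q}\phi_A(u_A),\qquad\text{where}\quad u_k=\frac{y_k^+}{N_k(B_q')}-\frac{y_k^-}{P_k(B_q')}.$$
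Its outputs lie in $[\frac12,1]$ and are nondecreasing functions of earlier inputs.

The purpose of the stages is as follows. A small raise of the inputs barely affects a profitable tilt. A large raise makes some coordinate abundant, and that surplus pays for a larger tilt that ignores the coordinate. The use of nearly fixed sums to control monotonicity is reminiscent of Berkowitz's slice functions [7].

Let $G_j(E)=\frac1M\sum_ta_td_{t,j}$ be the gain of the epoch rule, and let $\Pi_j(E)$ be the minimum of $P_j$ over the blocks of $E$. Call $E$ *good* if
$$G_j(\tilde E)\ge\zeta\,\Pi_j(\tilde E)\qquad\text{for every }j\text{ and every epoch }\tilde E\ge E.$$
By definition, raising a good epoch keeps it good.

Let $\beta=\zeta/(5m)$ and $e_0=\lceil\ln(1/\epsilon)/\ln(1+\beta)\rceil$. A *run* consists of epochs $E_0,\dots,E_{2e_0+1}$, so it has $Q=4m(e_0+1)=O(\ell)$ blocks. It outputs $0$ in $E_0$. In $E_e$ with $e\ge1$, it outputs the epoch rule multiplied by
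$$\omega_e=\min\{1,\epsilon(1+\beta)^{e-1}\}.$$
Put $\mu_{e,j}=\min_{e'<e}\Pi_j(E_{e'})$. The run *stops*, and outputs $0$ from then on, after either of the following events in an epoch $e\ge1$:

- the epoch ends and is not good;
- for some $j$, the sum of $d^-_{t,j}$ over the epoch so far exceeds $4mM\mu_{e,j}$.

Raising inputs can only delay stopping, so a run is a claim.

To prove that it is safe, let $e\ge1$ be the last epoch that begins before the run has stopped. Epochs $1,\dots,e-1$ were played in full and were good. They contribute at least $\zeta M\mu_{e,j}\sum_{1\le e'<e}\omega_{e'}$ to $\sum_ta_td_{t,j}$. Since $M\mu_{e,j}\ge M\epsilon\ge2$, epoch $e$ loses at most
$$\omega_e(4mM\mu_{e,j}+2)\le5mM\mu_{e,j}\,\omega_e\le5mM\mu_{e,j}\Big(\epsilon+\beta\sum_{1\le e'<e}\omega_{e'}\Big).$$
As $\mu_{e,j}\le3$, the total is at least $-15mM\epsilon\ge-4\epsilon QM$.

**Step 4: runs that never stop.** Given a type and a positive vector $s\in\mathbb R^m$, call a block *regular* if, for every $j$ and every $A\ni j$,
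$$|D_j-s_j|\le\delta s_j,\qquad P_j-N_j\ge-\delta s_j,\tag{3}$$
$$\langle|y_j-z_j|\rangle\le\delta s_j,\qquad\langle\phi_A((y/s)_A)\,y_j\rangle\ge\gamma s_j.\tag{4}$$
We show that an epoch is good if all its blocks are regular for one common $s$.

Raise such an epoch arbitrarily, and mark the raised quantities with tildes. Abundance and the families $\mathcal F_q$ now refer to the raised epoch. By (3), every block satisfies
$$\tilde P_k\ge\tfrac{1-2\delta}{2}s_k,\qquad\tilde N_k\le\tfrac{1+2\delta}{2}s_k\le s_k,\qquad\tilde P_k-\tilde N_k\ge-\delta s_k.\tag{5}$$
Hence the constant output $\frac12$ contributes at least $-\delta s_j/2$ per block to $G_j$. A tilt used at stage $q$ contributes at least $-\tau_qs_j$. Fewer than $2^m$ tilts are used in total, because the sets in $\mathcal F_q$ have size $m-q+1$.

*Case 1: $j$ is abundant at some stage.* Let $B$ be a block witnessing this. The constant output earns at least $\theta\tilde P_j(B)/4$ on $B$, and $s_j\le3\tilde P_j(B)$. Therefore
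$$G_j\ge\Big(\frac\theta4-3m\delta-3\cdot2^m\tau_m\Big)\tilde P_j(B)\ge\frac\theta8\,\tilde\Pi_j\ge\zeta\tilde\Pi_j.$$

*Case 2: $j$ is never abundant.* Then $j$ belongs to every set in every $\mathcal F_q$. Let $q$ be the last stage with $\mathcal F_q\neq\emptyset$, and take any $A\in\mathcal F_q$. No $k\in A$ is abundant at stage $q$: for $q<m$ this follows from the choice of $q$, and for $q=m$ we have $A=\{j\}$.

Let $k\in A$. By (5) and non-abundance, both $2\tilde P_k(B_q')/s_k$ and $2\tilde N_k(B_q')/s_k$ lie in $[1-3\theta,1+4\theta]$. It follows that
$$|\tilde u_k/2-\tilde y_k/s_k|\le4\theta|\tilde y_k|/s_k.$$
On $B_q$, the mean of coordinate $k$ has risen by at most $\theta\tilde N_k+\delta s_k\le2\theta s_k$. So $\langle\tilde y_k-y_k\rangle\le4\theta s_k$ and $\langle|\tilde y_k|\rangle\le3s_k$. Together these bounds give
$$\langle|\tilde u_k/2-y_k/s_k|\rangle\le16\theta.$$
Now use $\tilde z\ge z$, scale invariance, (1) and (4):
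$$\langle\phi_A(\tilde u_A)\tilde z_j\rangle\ge\langle\phi_A(\tilde u_A/2)\,y_j\rangle-\delta s_j\ge(\gamma-16m\Lambda\theta-\delta)s_j\ge\frac\gamma2s_j.$$

Thus every tilt at stage $q$ contributes at least $\gamma\tau_qs_j/4$ to $G_j$. The tilts of earlier stages lose at most $\gamma\tau_qs_j/8$ in total. Since $\tilde\Pi_j\le(1+\theta)(1+2\delta)s_j/2\le s_j$,
$$G_j\ge\Big(\frac{\gamma\tau_q}8-m\delta\Big)s_j\ge\delta s_j\ge\zeta\tilde\Pi_j.$$
The epoch is therefore good.

Suppose that all $Q$ blocks of a run are regular for one $s$. Then all its epochs are good. By (5), every $N_j$ is at most twice every $P_j$, so the second stopping event does not occur either. Half of the epochs have $\omega_e=1$. Hence *the average output of such a run is at least $1/4$*.

**Step 5: choosing the time scales.** For a large constant $C$, set
$$V=\lceil C\ell\rceil,\quad W=\lceil CQ\rceil,\quad n=VW,\quad b_0=\lceil\log_2(2/\epsilon)\rceil,\quad b_1=b_0+\lceil C\ell^2\rceil.$$
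Take $L=Q^n2^{b_1}$, so that $\ln L=O(\ell^2\ln\ell)$. Arrange time as a $Q$-ary tree of depth $n$ whose leaves are intervals of $2^{b_1}$ rounds. At *resolution* $b$, cut each leaf into $2^b$ equal cells and treat each cell's average as one input.

Choose a depth $0\le\nu<n$, a resolution $b_0<b\le b_1$ and a type. On each node of depth $\nu$, perform a run whose blocks are the node's children, holding each output constant over its cell. This gives a safe claim of length $L$. **Our final claim is the uniform average of these claims over all choices.** It is safe, and it remains to bound its coverage.

We look for a scale at which certain martingales barely move. This is a standard device; compare the local repetition lemma of Feige, Koren and Tennenholtz [8].

Fix a reward sequence. Draw $\nu$, $b$ and a leaf uniformly and independently. Let $v_0,\dots,v_n$ be the path to the leaf, and put $v=v_\nu$. Group the depths into $V$ windows of length $W$, and let $v^\circ=v_{W\lfloor\nu/W\rfloor}$.

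For each action $i$, compute $\langle\cdot\rangle$ and $D_j$ on nodes from its leads at resolution $b$, and set $s_j=D_j(v^\circ)$. We suppress $i$ in the notation. The *statistics* of coordinate $j$ are
$$\tfrac12(y_j+z_j),\qquad|y_j-z_j|,\qquad\phi((y/s)_A)\,y_j,$$
where $A\ni j$ and $\phi$ ranges over the nets of $\Phi_A(\alpha_g)$, $g\le K^2$. There are constantly many statistics $f$, and each has $|\langle f\rangle|\le2D_j$ on every node.

Call $(v,b)$ *stable* if the following hold for all actions $i$ and coordinates $j$:

- **(a)** $|D_j(v)-s_j|\le\zeta s_j$.
- **(b)** For every child $B$ of $v$ and every statistic $f$ of coordinate $j$, we have $|D_j(B)-D_j(v)|\le\zeta D_j(v)$ and $|\langle f\rangle_B-\langle f\rangle_v|\le8\zeta D_j(v)$.
- **(c)** $\langle|y_j-z_j|\rangle_v\le\zeta D_j(v)$.

We show that $(v,b)$ is stable with probability at least $1/2$.

Since $\xi-1-\ln\xi$ is nonnegative, and is at least $\zeta^2/4$ when $|\xi-1|>\zeta$, every positive martingale $Z$ satisfies, for $k\le k'$,
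$$\mathbb P\big[|Z_{k'}/Z_k-1|>\zeta\big]\le4\zeta^{-2}\big(\mathbb E\ln Z_k-\mathbb E\ln Z_{k'}\big).\tag{6}$$

For (a), fix $b$. The sequence $D_j(v_k)$ is a martingale with values in $[\epsilon,3]$. Let $\Delta_h\ge0$ be the decrease of $\mathbb E\ln D_j(v_k)$ over window $h$, so that $\sum_h\Delta_h\le\ell$. By (6), condition (a) fails with probability $O(\ell/V)$.

For (b), condition also on the node at the start of a window, which fixes $s$. Within that window, $Z=3D_j+\langle f\rangle$ is a martingale lying between $D_j$ and $5D_j$. Averaging over the starting node, $\mathbb E\ln Z$ decreases by at most $\ln5+\Delta_h$ over window $h$.

Apply (6) to the step from $\nu$ to $\nu+1$. Each child is chosen with probability $1/Q$. So the probability that *some* child of $v$ changes $Z$ by a factor outside $[1-\zeta,1+\zeta]$ is $O(Q/W+Q\ell/n)$. Excluding this event for $f=0$ and for every statistic gives (b).

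For (c), fix $v$ and let $b$ vary. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(\xi)=1/(|\xi|+\epsilon)$. Then $0\le\psi(\xi)\le\ell|\xi|$ on $[-2,2]$. Let $H_b$ be $\epsilon$ plus the average of $\psi(d_j)$ over the cells of $v$ at resolution $b$. Thus $\epsilon\le H_b\le\ell D_j(v)\le3\ell$.

The pairs at resolution $b$ are the halves of the cells at resolution $b-1$. The formula for $\psi''$ and Cauchy–Schwarz therefore give
$$H_b-H_{b-1}\ge\Big\langle\frac{(y_j-z_j)^2}{8(|y_j|+|z_j|+\epsilon)}\Big\rangle_v\ge\frac{\langle|y_j-z_j|\rangle_v^2}{16D_j(v)}.$$
Consequently,
$$\Big(\frac{\langle|y_j-z_j|\rangle_v}{D_j(v)}\Big)^2\le16\ell\,\frac{H_b-H_{b-1}}{H_b}\le16\ell\ln\frac{H_b}{H_{b-1}}.$$
The right side sums over $b$ to at most $32\ell^2$. By Markov's inequality, (c) fails with probability $O(\ell^2/(b_1-b_0))$.

The total failure probability is $O(1/C)$, which is at most $1/2$ for a large enough constant $C$.

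**Step 6: at a stable node, some action has a regular run.** Fix a stable $(v,b)$. In this step, $\mathbb E$ denotes the average over the cells of $v$.

Over all actions and coordinates there are fewer than $K^2$ ratios $-\mathbb Ed_j/D_j(v)$. Choose $g\le K^2$ such that none of them lies in $(K\alpha_{g+1},K\alpha_g]$, and put $\alpha=\alpha_g$. Let $i$ be a leader for the perturbed score
$$F_i=\mathbb E\Big[x_i+\alpha\sum_k|x_i-x_k|\Big],$$
and define
$$w=1+\alpha\sum_{k\ne i}\operatorname{sgn}(x_i-x_k)\in[\tfrac12,\tfrac32].$$
For any other action $i'$ and any $k\ne i$,
$$|x_{i'}-x_k|\ge|x_i-x_k|-\operatorname{sgn}(x_i-x_k)(x_i-x_{i'}).$$
Sum over $k\ne i$ and add the term $k=i$ of $F_{i'}$. This gives
$$F_i\ge F_{i'}\ge F_i-\mathbb E[w(x_i-x_{i'})]+\alpha\,\mathbb E|x_i-x_{i'}|.$$
Since $\epsilon\,\mathbb Ew\ge3\alpha\epsilon$, the leads of action $i$ satisfy
$$\mathbb E[w\,d_j]\ge\alpha D_j(v)\qquad\text{for all }j.\tag{7}$$
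As $|w-1|\le K\alpha$, (7) implies $\mathbb Ed_j\ge-K\alpha D_j(v)$. The choice of $g$ improves this to
$$\mathbb Ed_j\ge-K\alpha_{g+1}D_j(v)=-\frac\delta4D_j(v).\tag{8}$$

It remains to choose the tilts. Fix $A$ and a probability vector $\lambda$ on $A$, and write $u=(y/s)_A$. By (7) and (a),
$$\mathbb E\big(\lambda\cdot(d/s)_A\big)^+\ge\tfrac23\alpha(1-\zeta).$$
By (a) and (c), averaging over only the first cell of each pair lowers the left side by at most $\zeta$. Also $\langle|u_k|\rangle_v\le3$ for each $k\in A$. So (2) gives
$$\langle\phi_\lambda(u)\,(\lambda\cdot u)\rangle_v\ge\tfrac23\alpha(1-\zeta)-\zeta-6m\sigma\ge\frac\alpha2.$$

The vectors $(\langle\phi(u)u_j\rangle_v)_{j\in A}$, for $\phi\in\Phi_A(\alpha)$, form a compact convex set. By the minimax theorem, one of them has all its coordinates at least $\alpha/2$. Replacing its tilt by a nearest net point $\phi_A$ loses at most $3\sigma\le\alpha/20$. Hence
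$$\langle\phi_A((y/s)_A)\,y_j\rangle_v\ge0.45\,\alpha s_j\qquad\text{for all }j\in A.\tag{9}$$

The index $g$ and these tilts form a type. By stability, (8) and (9), every child of $v$ satisfies
$$|D_j-s_j|\le3\zeta s_j,\qquad P_j-N_j\ge-(\delta/2+9\zeta)s_j,$$
$$\langle|y_j-z_j|\rangle\le11\zeta s_j,\qquad\langle\phi_A((y/s)_A)\,y_j\rangle\ge(0.45\,\alpha-9\zeta)s_j.$$
Since $\zeta\le\delta/20\le\alpha/100$, these imply (3) and (4). By Step 4, the run of this type for action $i$ has average output at least $1/4$ on $v$.

Stability has probability at least $1/2$, so the final claim has coverage at least $1/(8\cdot\#\text{types})$. This is a constant, as Step 1 requires. ∎

With bandit feedback, we draw an action $I_t$ and observe only $x_{t,I_t}$. Monotonicity then means that, for fixed reward tables, $\mathbb P[I_t=i]$ is nondecreasing in each $x_{t',i}$. Collina, Gupta and Roth [3] give a monotonicity-preserving reduction to this setting. We include a short version for completeness.

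**Theorem 2.** *For every $K\ge2$ there is a constant $C'_K$ such that, whenever $T\ge\exp(C'_K\ell^3\ln\ell)$, some monotone bandit algorithm satisfies, even against adaptive adversaries,*
$$\mathbb E\max_{\pi:[K]\to[K]}\sum_{t=1}^T\big(x_{t,\pi(I_t)}-x_{t,I_t}\big)\le\epsilon T.$$

**Proof.** Run the algorithm of Theorem 1 with accuracy $\epsilon^2$. In each round, independently with probability $\epsilon$, draw $I_t$ uniformly and feed the algorithm the vector $\hat x_t$ that equals $x_{t,I_t}$ in coordinate $I_t$ and is zero elsewhere. Otherwise draw $I_t\sim p_t$ and feed it $\hat x_t=0$.

Condition on the exploration times and actions. Raising $x_{t',i}$ can then only raise $\hat x_{t',i}$, and it changes no other input. The resulting algorithm is therefore monotone.

For each $\pi$, the variable
$$x_{t,\pi(I_t)}-x_{t,I_t}-\frac K\epsilon\sum_ip_{t,i}\big(\hat x_{t,\pi(i)}-\hat x_{t,i}\big)$$
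has conditional mean at most $2\epsilon$ and absolute value at most $2K/\epsilon$. Apply the Azuma–Hoeffding bound to the $K^K$ maps $\pi$, and Theorem 1 to the sequence $\hat x_t$. The expected swap regret is at most
$$K\epsilon T+2\epsilon T+\frac{2K}{\epsilon}\sqrt{2TK\ln K}.$$
This is $O(\epsilon T)$ once $T\ge\epsilon^{-4}$. Rescaling $\epsilon$ by a constant gives the theorem. ∎
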